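# A Converse Bernstein–von Mises Theorem for Markov Chain Monte Carlo Samplers Based on Estimating Functions

Claude

*Autonomous unpublished manuscript*

Confidence intervals based on a nonsmooth estimating function $S$ are often read off a sampler for the density $\exp(-\|S\|^2/2)$. Their justification assumes that $S$ is locally linear around an identified root. We show that two plots of the output can replace this assumption: a chi-squared plot of $\|S\|^2$ and a normal plot of the single parameter of interest. We require a fixed dimension, a functional central limit theorem for the correctly standardized noise, a converged sampler, and that no approximate root of the mean of $S$ be hidden in a set of negligible volume. The mean is otherwise arbitrary, so identification may be weak, partial, or irregular. As the sample size grows and the tolerance for the plots shrinks, the probability that both plots pass while the Wald interval misses is at most the nominal error rate, uniformly over such models. Neither plot suffices alone. For equations with a monotone mean and locally constant noise, stronger checks give the same guarantee however the realizations were generated or trimmed. The tolerance is not explicit, and an example shows that it may have to be very small.

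KEY WORDS: Entire function; Generalized method of moments; Median regression; Pivot; Quasi-posterior; Weak identification.

## 1. INTRODUCTION

Suppose that a $p\times1$ parameter $\theta_0$ is to be estimated from a sample of size $n$ with an $r$-dimensional estimating function, possibly discontinuous in $\theta$. Let $S_n(\theta)$ be this function standardized by its estimated covariance matrix at $\theta$, so that $S_n(\theta_0)$ is approximately $\mathrm N(0,I_r)$. Write $Q_n=\|S_n\|^2$. To avoid solving or differentiating the equation, one can run a Metropolis algorithm with target

$$\pi_n(d\theta)\propto\exp\{-Q_n(\theta)/2\}\,\lambda_n(d\theta),\tag{1}$$

where $\lambda_n$ is Lebesgue measure or a prior on a region $\Omega$. For a scalar $\psi(\theta)$, the realizations supply a center $\hat\psi$, a spread $\hat\sigma$, and the Wald interval $I_n=\hat\psi\pm z\hat\sigma$, where $z=\Phi^{-1}(1-\alpha/2)$.

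This interval is justified by a Bernstein–von Mises theorem. If $S_n$ is locally linear around an identified root, then $\pi_n$ is approximately normal and $I_n$ has the right coverage (Chernozhukov and Hong 2003; Tian, Liu, and Wei 2007). Extensions to growing dimension (Belloni and Chernozhukov 2009) and partial identification (Chen, Christensen, and Tamer 2018) also start from a linear or quadratic expansion. Without one, intervals based on (1) can undercover badly (Andrews and Mikusheva 2022). The expansion is hardest to verify in just those problems for which the sampler is needed.

Tian et al. (2007) proposed examining the output itself. They plotted the sampled values of $Q_n$ against chi-squared quantiles and inspected the histograms of the sampled parameters. They also used the normality of $S_n$ to decide which realizations to keep. Their theorem says that these checks pass when local linearity holds. The analyst needs the reverse implication, which looks doubtful at first, because two univariate distributions say little about a function of $p$ variables.

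In this article we prove the reverse implication. We assume a correctly standardized Gaussian limit for the noise in $S_n$, a converged sampler, and a volume condition excluding roots that the sampler cannot see. If the two plots pass at a vanishing tolerance with nonvanishing probability, then a projection of $S_n$ must be linear in $\psi$, and $\hat\sigma$ must be the correct standard error. No derivative, rank condition, rate of convergence, or consistent initial estimator is assumed. The reason is that the plots must pass for a set of datasets of positive probability, and this turns out to be a very rigid requirement.

Several related diagnostics have been studied. Andrews (2018) detected weak identification by comparing robust and nonrobust confidence sets, and Forneron (2024) did so with a quasi-Jacobian matrix. Beran (1997) and Cavaliere, Fanelli, and Georgiev (2025) examined bootstrap distributions. The latter authors proved that their test is consistent when the limiting bootstrap law is nonnormal, and verified that hypothesis in particular models. Andrews and Shapiro (2025) compared approximate posteriors with the normal, and Wang (2025, as described by Cavaliere et al.) proposed such a comparison for quasi-posteriors. We know of no earlier theorem that derives frequentist coverage from plots of the output of (1). The sources of the tools in our proof are given in Section 5.

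## 2. INFERENCES FOR $\psi(\theta_0)$ VIA TWO DIAGNOSTIC PLOTS

Throughout, $p$ and $r$ are fixed, $\Omega\subset\mathbb R^p$ is compact, $\lambda_n$ is a nonrandom finite nonzero measure, and $\psi$ is bounded and measurable. The distribution of the data, and $\theta_0$ with it, may change with $n$. Suprema are assumed measurable.

Let $\hat\pi_n$ be the empirical distribution of the retained realizations, and fix a positive integer $d$. Let $\hat\psi$, $\hat\sigma>0$, and $\hat J$ be any statistics, with $\hat J$ confined to a fixed bounded interval. The discrepancy in the two plots is

$$D_n=\max\Big[\sup_x\big|\hat\pi_n\{Q_n\le\hat J+x\}-\Pr(\chi^2_d\le x)\big|,\ \sup_x\big|\hat\pi_n\{\psi\le\hat\psi+\hat\sigma x\}-\Phi(x)\big|\Big].\tag{2}$$

For $r=p$, one takes $d=p$ and $\hat J=0$. For $r>p$, one may let $\hat J$ be the smallest sampled $Q_n$, capped at a constant. A value $d<p$ allows for unidentified nuisance parameters. Given any sequence $\epsilon_n\to0$, we say that the plots *pass* on the event $A_n=\{D_n\le\epsilon_n\}$.

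The first two conditions concern the noise and the sampler.

**(C1)** There are nonrandom measurable functions $m_n$ and random continuous functions $G_n$ such that

$$\sup_{\theta\in\Omega}\frac{\|S_n(\theta)-m_n(\theta)-G_n(\theta)\|}{1+\|m_n(\theta)\|}=o_p(1).\tag{3}$$

In the supremum norm, $G_n$ converges weakly to a mean-0 Gaussian process $G$. Moreover, $\operatorname{cov}G(\theta)=I_r$ whenever $\theta$ is the limit of a subsequence $\theta_n$ along which $m_n(\theta_n)$ is bounded.

**(C2)** The Kolmogorov distance between the distributions of $Q_n$ under $\hat\pi_n$ and $\pi_n$ is $o_p(1)$, and the same is true for $\psi$.

Condition (C1) is the usual functional central limit theorem, with the jumps of the empirical process absorbed in the remainder. It does not restrict the mean $m_n$. In particular, $\pi_n$ need not concentrate, so $G$ cannot be treated as constant in $\theta$. Condition (C2) says that the chain has run long enough. It is unaffected by deleting a vanishing fraction of the realizations.

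Suppose that (C1) and (C2) hold and that $\Pr(A_n)$ stays away from 0. In the Appendix we show that, along subsequences, there are constants $b_n$ and $\sigma_n$ and a continuous linear functional $\ell$ such that, on $A_n$,

$$\frac{\hat\sigma}{\sigma_n}=1+o_p(1),\qquad\frac{\hat\psi-b_n}{\sigma_n}=\ell(G_n)+o_p(1),\qquad w=\operatorname{var}\ell(G)\le1.\tag{4}$$

Here "on $A_n$" means that the remainders are multiplied by the indicator of $A_n$. Thus the estimator is asymptotically linear, and the reported standard error is not too small.

The missing variance $1-w$ has an exact meaning. Let $\Omega_n(R)=\{\theta:\|m_n(\theta)\|\le R\}$. Draw an approximate population solution $\theta_n^\circ$ from the law proportional to $\exp\{-\|m_n\|^2/(2\tau_n)\}\lambda_n$ on $\Omega_n(R)$. For $R$ large and $\tau_n\to0$ slowly enough,

$$\{\psi(\theta_n^\circ)-b_n\}/\sigma_n\ \Rightarrow\ \mathrm N(0,1-w).\tag{5}$$

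So $\hat\sigma^2$ is the sampling variance plus the variance of $\psi$ among the population solutions. This holds with no identification assumption at all.

To reach the true value, a further condition is unavoidable, because (1) does not change when $S_n$ is altered on a null set. Let $s_n$ be the supremum minus the infimum of $\psi$ over $\Omega_n(1)$.

**(C3)** We have $m_n(\theta_0)=0$, and there is a constant $L$ such that, for all $0<\delta\le1\le R$,

$$\liminf_n\ \inf_{\theta\in\Omega_n(1)}\frac{\lambda_n\{\vartheta:\|m_n(\vartheta)\|\le L\|m_n(\theta)\|+\delta,\ |\psi(\vartheta)-\psi(\theta)|\le\delta s_n\}}{\lambda_n\{\Omega_n(R)\}}>0.\tag{6}$$

In words, each approximate root is accompanied by a nonnegligible volume of similar points. Section 3 shows that this condition is compatible with weak identification and with grossly invalid Wald intervals.

When (C3) is added, $w=1$ and $b_n$ can be replaced by $\psi(\theta_0)$ in (4). Furthermore, there is a nonrandom continuous vector function $c$ such that, on $A_n$ and for every $\delta>0$,

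$$\pi_n\Big\{\Big|c(\theta)'S_n(\theta)-\frac{\psi(\theta)-\hat\psi}{\hat\sigma}\Big|+\big|\|c(\theta)\|-1\big|>\delta\Big\}=o_p(1).\tag{7}$$

The part of local linearity that matters for $\psi$ is therefore a consequence of the plots.

Now let $\mathcal P$ be a class of distributions such that every sequence from $\mathcal P$, with sample sizes tending to infinity, has a subsequence satisfying (C1)–(C3). Our main conclusion is

$$\lim_{\epsilon\downarrow0}\ \limsup_n\ \sup_{P\in\mathcal P}P\{D_n\le\epsilon\ \text{ and }\ \psi(\theta_0)\notin I_n\}\le\alpha.\tag{8}$$

This yields a complete procedure when $d=r$ and $\hat J=0$. Let $I_n^*=I_n$ if the plots pass. Otherwise, let $I_n^*$ be the convex hull of $\{\psi(\theta):Q_n(\theta)\le\chi^2_{r,1-\alpha}\}$, which is the conservative projection interval. Then

$$\liminf_n\ \inf_{P\in\mathcal P}P\{\psi(\theta_0)\in I_n^*\}\ge1-\alpha.\tag{9}$$

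No adjustment of $\alpha$ is needed for the preliminary look at the plots. If $D_n=o_p(1)$, as in the regular case, and $\epsilon_n$ decreases slowly enough, then $I_n^*=I_n$ with probability tending to 1.

## 3. EXAMPLES

We give four examples. The first verifies the conditions. The next two show that each plot is needed, and the last shows the role of (C3).

For the first example, let $X_1,\ldots,X_n$ be a random sample from $P$, and let

$$S_n(\theta)=\hat\Sigma(\theta)^{-1/2}n^{-1/2}\sum_{i=1}^n f(X_i,\theta),$$

where $\hat\Sigma(\theta)$ is the sample version of $\Sigma(\theta)=\operatorname{cov}f(X,\theta)$. Suppose that the components of $f$ form suitably measurable Vapnik–Chervonenkis classes. Suppose also that, uniformly over $\mathcal P$, their envelope has a bounded fourth moment, the eigenvalues of $\Sigma(\theta)$ are bounded away from 0, and $\theta\mapsto f(\cdot,\theta)$ is equicontinuous in $L^2(P)$. The uniform limit theorems of van der Vaart and Wellner (1996, sec. 2.8), with the Arzelà–Ascoli theorem applied to the covariance functions, give (C1) along subsequences. Here $m_n=n^{1/2}\Sigma^{-1/2}Ef$. Indicator functions, as in instrumental variable quantile regression, are allowed.

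Condition (C3) can be checked in two ways. First, suppose that for each $R$ the set $\Omega_n(R)$ lies in the image of a fixed convex body under one-to-one maps $\Gamma_n$ into $\Omega$. Suppose that in these coordinates $\lambda_n$ is proportional to Lebesgue measure up to bounded factors, and that $m_n$ and $\psi/s_n$ are equicontinuous. The set in the numerator of (6) then contains a relative ball of fixed radius, so (6) holds. This covers regular roots, with $\Gamma_n(x)=\theta_0+n^{-1/2}x$, and weak identification, with $\Gamma_n(x)=x$. It also covers thin tubes around curved sets of roots.

Alternatively, let $\lambda_n$ be Lebesgue measure on a convex body and let $\psi$ be linear. Suppose that $a^{-1}\rho_n\le\|m_n\|\le a\rho_n$ for a constant $a\ge1$ and convex functions $\rho_n$ vanishing at $\theta_0$. Shrinking $\Omega_n(R)$ toward $\theta_0$ by the factor $1/(a^2R)$ maps it into $\Omega_n(1)$, so $\psi$ varies by at most $a^2Rs_n$ on $\Omega_n(R)$. Shrinking it toward $\theta\in\Omega_n(1)$ by the factor $t=\delta/(a^2R)$ maps it into the set in (6), with $L=a^2$. The ratio in (6) is thus at least $t^p$.

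For linear instrumental variables, $f=W(Y-\theta'V)$, this argument applies with $\rho_n(\theta)=n^{1/2}\|E(WV')(\theta-\theta_0)\|$. Under the stated moment conditions and (C2), therefore, (8) holds for each coefficient with heteroscedastic errors and no restriction on the rank or strength of the first stage.

In the remaining examples, $\Omega=[-1,1]^p$, $\lambda_n$ is Lebesgue measure, $\hat\pi_n=\pi_n$, $\theta_0=0$, and $\psi=\theta_1$. We take $S_n=m_n+Z$ with $Z\sim\mathrm N(0,I_p)$, and let $\hat\psi$ and $\hat\sigma$ be the mean and standard deviation under $\pi_n$. Write $x=n^{1/2}\theta$. All statements refer to the limit as $n\to\infty$.

For the second example, let $p=2$ and define $m_n(\theta)=y$ by

$$x_1=y_1,\qquad x_2=e^{\beta y_1}\int_0^{y_2}k(\beta t)\,dt,$$

where $\beta>0$ and $k$ is continuous and bounded away from 0 and $\infty$. Conditions (C1)–(C3) hold. Under the target, $y$ has density proportional to $e^{-\|y+Z\|^2/2}e^{\beta y_1}k(\beta y_2)$. Hence $x_1\sim\mathrm N(\beta-Z_1,1)$. The histogram is exactly normal, but the estimator is biased by $\beta$ standard errors. For $k\equiv1$, the chi-squared plot reveals the problem, because $Q_n$ is noncentral.

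This example also limits the tolerance in (8). Take $k(t)=\cos\{\min(|t|,1)\}$, with $\beta$ small. If $|Z_2|\le1/(2\beta)$, then $e^{\beta y_1}k(\beta y_2)$ is harmonic in the disc $\|y+Z\|<1/(2\beta)$. By the mean value property, the density of $Q_n$ is proportional to the $\chi^2_2$ density below $1/(4\beta^2)$. It follows that $D_n\le C\exp\{-1/(C\beta^2)\}$ for an absolute constant $C$. A tolerance $\epsilon$ can therefore conceal a bias of order $\{\log(1/\epsilon)\}^{-1/2}$.

For the third example, let $p=16$ and $m_n=(x_1-\sum_{j\ge2}|x_j|,x_2,\ldots,x_{16})'$. Again (C1)–(C3) hold. The map preserves volume, so under the target $S_n$ is a standard normal vector $\xi$, and the chi-squared plot is perfect. However,

$$x_1=\xi_1-Z_1+\sum_{j\ge2}|\xi_j-Z_j|$$

has mean at least $15(2/\pi)^{1/2}-Z_1$ and variance at most 16. The .95 Wald interval can contain 0 only if $Z_1>4.1$, so its coverage is below $10^{-4}$.

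For the fourth example, let $p=1$ and $m_n(\theta)=n^{1/2}(\theta-1/2)\min(1,n|\theta|)$. The neighborhood of the true root 0 receives target probability of order $n^{-1}$. Both plots pass, and the interval surrounds the other root, $1/2$. Here (C3) fails.

## 4. SELECTING REALIZATIONS THROUGH THE PIVOT

Condition (C2) excludes a chain that has not converged, as well as substantial trimming. Tian et al. (2007) suggested trimming so that the retained values of the vector $S_n$ look standard normal and the retained parameters look normal. For monotone equations this rule can be justified without (C2) or (C3). Let $r=p$, and assume the following.

**(C4)** $S_n(\theta_0)\Rightarrow\mathrm N(0,I_p)$ and, uniformly in $\theta$,

$$S_n(\theta)=S_n(\theta_0)+HM_n(\theta)+o_p\{1+\|M_n(\theta)\|\}.$$

Here $H$ is a fixed nonsingular matrix, $M_n$ is nonrandom and measurable, $M_n(\theta_0)=0$, and $\{M_n(\theta)-M_n(\vartheta)\}'(\theta-\vartheta)\ge0$ for all $\theta,\vartheta$.

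Now let $\hat\pi_n$ be *any* data-dependent distribution on $\Omega$, with reported centers $\hat\theta_l$ and spreads $\hat\sigma_l>0$. Fix a constant $L_0$, and let $A_n^*$ be the event on which the following three checks hold:

- Under $\hat\pi_n$, the distribution function of $S_n$ is uniformly within $\epsilon_n$ of that of $\mathrm N(0,I_p)$.
- For each $l$, the distribution function of $(\theta_l-\hat\theta_l)/\hat\sigma_l$ is uniformly within $\epsilon_n$ of $\Phi$.
- $\max_l\hat\sigma_l\le L_0\min_l\hat\sigma_l$.

We show in the Appendix that, under (C4),

$$\limsup_n\Pr(A_n^*\ \text{ and }\ |\hat\theta_l-\theta_{0l}|>z\hat\sigma_l)\le\alpha,\qquad l=1,\ldots,p.\tag{10}$$

Because the origin of the points is irrelevant, (10) also applies to the resampling method of Parzen, Wei, and Ying (1994).

Consider median regression, with $\Pr(Y\le\theta_0'V\mid V)=1/2$ and

$$S_n(\theta)=2\Big(\sum_iV_iV_i'\Big)^{-1/2}\sum_iV_i\{I(Y_i\le\theta'V_i)-1/2\}.$$

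Let $V$ have a fixed distribution with bounded support and $\Pr(a'V=0)=0$ for all $a\ne0$. Take $H=2(EVV')^{-1/2}$ and $M_n(\theta)=n^{1/2}E[V\{I(Y\le\theta'V)-1/2\}]$, which is monotone. Let $\Delta_\theta$ be the event that the indicators at $\theta$ and $\theta_0$ differ. With $a$ the unit vector along $\theta-\theta_0$,

$$n^{-1/2}\|M_n(\theta)\|\ge E\{|a'V|I(\Delta_\theta)\}.$$

By compactness, $\sup_{\|a\|=1}\Pr(|a'V|\le t)\to0$ as $t\to0$. Hence $\Pr(\Delta_\theta)\to0$ uniformly on $\{\|M_n\|\le n^{1/4}\}$, and the increment of the empirical process from $\theta_0$ is $o_p(1)$ there. Elsewhere that increment is $O_p(1)=o_p(\|M_n\|)$. Thus (C4) holds. The conditional error distributions may vary with $V$ and $n$ and need not have densities.

## 5. REMARKS

The proofs of (4), (5), and (8) use only two properties of $Q_n$. It is uniformly close to $\|m_n+G_n\|^2$ on each $\Omega_n(R)$, and it can be bounded only where $m_n$ is. The deviance of a multinomial model has both properties when the number of cells is fixed and the true cell probabilities stay away from 0, by Taylor expansion and Pinsker's inequality. The results therefore extend, under the same remaining conditions, to ordinary posteriors in singular models such as latent class models.

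Three limitations should be kept in mind. First, (8) bounds the probability of reporting a wrong interval, not the error probability conditional on passing. Second, we obtain no numerical value for $\epsilon$. In the second example the hidden bias appears in the mean of $S_n$, so it is sensible to inspect the whole vector as well as its norm. Third, the plots do not test the covariance estimate. In a linear problem, $2S_n$ passes whenever $S_n$ does.

The Gaussian framework in (C1) follows Stock and Wright (2000), and the treatment of the mean as an unrestricted function follows Andrews and Mikusheva (2016). Our use of zero-free entire functions goes back to Cramér (1936). The special case of Theorem A.1 needed for Section 4 is close to the result of Ghosh (1969) that only linear transformations preserve normality. Adding imaginary Gaussian noise is a device from measurement error theory (Stefanski 1989). The new steps are the use of the chi-squared plot to control the normalizing constant of (1), and the use of imaginary noise to lower its temperature when the noise varies with $\theta$. Whether an analogous converse holds when $r$ grows with $n$ remains open.

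## APPENDIX: THEORETICAL JUSTIFICATION

Let $\mathcal E$ be the support of the law of $G$ in the space of continuous functions from $\Omega$ to $\mathbb R^r$, with the supremum norm. It is a closed linear subspace. Moreover, $G$ can be represented as an almost surely convergent series $\sum_j\xi_je_j$, with $e_j\in\mathcal E$ and independent standard normal $\xi_j$ (Bogachev 1998, chap. 3).

We first treat a limiting problem. Let $\nu$ be a Borel measure on the points $(y,\theta,u)\in\mathbb R^r\times\Omega\times\mathbb R$. Here $y$ stands for $m_n(\theta)$ and $u$ for a rescaled $\psi(\theta)$. For $g\in\mathcal E$ and $\tau>0$, put

$$Q_g=\|y+g(\theta)\|^2,\qquad N_\tau(g)=\int e^{-Q_g/(2\tau)}d\nu,\qquad\Pi_{g,\tau}=\frac{e^{-Q_g/(2\tau)}\,\nu}{N_\tau(g)}.$$

We omit $\tau$ when it equals 1.

**Theorem A.1.** Assume that $\operatorname{cov}G(\theta)=I_r$ on the support of $\nu$. Let $B\subset\mathcal E$ be a Borel set with $\Pr(G\in B)>0$. Assume that for each $g\in B$ we have $0<N(g)<\infty$ and that, under $\Pi_g$, $u$ is nondegenerate normal and $Q_g$ is distributed as a constant plus $\chi^2_d$.

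Then there are constants $b$ and $v>0$, a function $J\ge0$ on $\mathcal E$, and a continuous linear functional $\ell$ with $w=\operatorname{var}\ell(G)\le v$, such that for all $g\in\mathcal E$ and $0<\tau\le1$,

$$Q_g\sim J(g)+\tau\chi^2_d,\qquad u\sim\mathrm N\{b+\ell(g),\ v-w+\tau w\}\qquad\text{under }\Pi_{g,\tau}.\tag{A.1}$$

If $J=0$ on $B$, then $J=0$ on $\mathcal E$. If $w=v$, then, with $h=E\{\ell(G)G\}\in\mathcal E$, every support point of $\nu$ satisfies

$$\|h(\theta)\|^2=v,\qquad u-b-\ell(g)=-h(\theta)'\{y+g(\theta)\}\quad\text{for all }g\in\mathcal E.\tag{A.2}$$

*Proof.* We begin with an identity principle. Let $f$ be continuous on $\mathcal E$ and real analytic on every finite-dimensional affine subspace. If $f=0$ on $B$, then $f=0$ on $\mathcal E$. Indeed, given $(\xi_j)_{j>k}$, the zero set of $f(G)$ in $(\xi_1,\ldots,\xi_k)$ is either null or all of $\mathbb R^k$. So, for every $k$, the event $\{f(G)=0\}$ agrees almost surely with one determined by $(\xi_j)_{j>k}$. By the zero–one law it has probability 1, and continuity finishes the argument.

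*Step 1: The normalizing constant.* For $g\in B$, let $J(g)$ be the constant in the hypothesis. Multiplying the chi-squared density by $N(g)e^{Q_g/2}$ gives

$$\nu\{Q_g\le J(g)+x\}=\frac{N(g)e^{J(g)/2}}{2^{d/2}\Gamma(d/2+1)}\,x^{d/2},\qquad x\ge0.$$

Because $|Q_g^{1/2}-\|y\||\le\|g\|$, the coefficient of $x^{d/2}$ equals $\lim_{R\to\infty}R^{-d}\nu\{\|y\|\le R\}$. It does not depend on $g$. Rescale $\nu$ so that $N(g)=e^{-J(g)/2}$ on $B$. Integration then gives, for $g\in B$ and $\tau>0$,

$$N_\tau(g)=\tau^{d/2}N(g)^{1/\tau}.\tag{A.3}$$

Extend $Q_g$ to $g\in\mathcal E+i\mathcal E$ as $\sum_j\{y_j+g_j(\theta)\}^2$. Since $\nu\{\|y\|\le R\}=O(R^d)$, each $N_\tau$ is finite, continuous, and entire on finite-dimensional subspaces. It is positive on $\mathcal E$. By the identity principle, (A.3) holds on all of $\mathcal E$.

Define $J=-2\log N$ on $\mathcal E$. Formula (A.3) identifies the Laplace transform of $Q_g$ and proves the first half of (A.1). In particular, $J\ge0$. The identity principle also shows that $J$ vanishes on $\mathcal E$ if it does on $B$.

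Now fix $g,g_1\in\mathcal E$. For each positive integer $k$, (A.3) gives

$$N_k(g+\zeta g_1)^k=k^{kd/2}N(g+\zeta g_1)$$

for real $\zeta$, and hence for complex $\zeta$. The right side is not identically zero, and the order of any of its zeros is divisible by every $k$. It therefore has no zeros. Thus $N$ is zero-free on $\mathcal E+i\mathcal E$, and $J$ extends to an entire function on the complex span of any finite subset of $\mathcal E$.

*Step 2: The mean and variance.* Let $F(g,t)=\int e^{tu-Q_g/2}d\nu$, and fix $g_0\in B$. For complex $g$,

$$\operatorname{Re}Q_g\ge Q_{g_0}-2Q_{g_0}^{1/2}\|g-g_0\|-\|g-g_0\|^2.$$

Both $u$ and $Q_{g_0}^{1/2}$ have Gaussian tails under $\Pi_{g_0}$. By the Cauchy–Schwarz inequality and dominated convergence, $F$ is continuous, is entire on finite-dimensional subspaces, and satisfies

$$|F(g,t)|\le\exp\{C(1+\|g\|^2+|t|^2)\}.\tag{A.4}$$

Because $N$ has no zeros, the functions

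$$\mu(g)=\frac{\partial_tF(g,0)}{N(g)},\qquad v(g)=\frac{\partial_t^2F(g,0)}{N(g)}-\mu(g)^2$$

are also continuous and entire. Normality of $u$ says that

$$F(g,t)=\exp\{-J(g)/2+t\mu(g)+t^2v(g)/2\}\tag{A.5}$$

for $g\in B$ and real $t$. The identity principle and analytic continuation extend (A.5) to all complex $g$ and $t$.

On a finite-dimensional subspace, the exponent in (A.5) is entire, and by (A.4) its real part is bounded above by a quadratic. The Borel–Carathéodory inequality, applied on each complex line through 0, shows that the exponent is a polynomial of degree at most 2 jointly in $(g,t)$. It follows that $v(g)$ is a constant $v>0$, that $\mu(g)=b+\ell(g)$ with $\ell$ linear and continuous, and that $J$ has degree at most 2 on every line.

*Step 3: Lowering the temperature.* Let $0<\tau<1$ and $s=1-\tau$. On the support of $\nu$, $G(\theta)$ is standard normal. Also, $\ell(G)-h(\theta)'G(\theta)$ is independent of $G(\theta)$ and has variance $w-\|h(\theta)\|^2$. Completing the square gives, for $g\in\mathcal E$ and real $t$,

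$$E\exp\Big\{-\tfrac12Q_{g+i\sqrt sG}+it\sqrt s\,\ell(G)\Big\}=\tau^{-r/2}\exp\Big\{-\frac{swt^2}{2}-\frac{Q_{g-sth}}{2\tau}\Big\}.\tag{A.6}$$

The modulus of the random variable on the left has expectation $\tau^{-r/2}e^{-Q_g/2}$. Fubini's theorem therefore applies when (A.6) is integrated against $\nu$ or $e^{tu}\nu$.

By (A.5),

$$F(g+i\sqrt sG,t)=N(g+i\sqrt sG)\exp\{t\mu(g)+it\sqrt s\,\ell(G)+vt^2/2\}.$$

Take expectations, using (A.6) with $t=0$ on the left and with general $t$ on the right. This yields

$$\int e^{tu-Q_g/(2\tau)}d\nu=N_\tau(g-sth)\exp\{t\mu(g)+(v-sw)t^2/2\}.$$

Dividing by $N_\tau(g)$ and using (A.3), we obtain

$$\log\int e^{tu}d\Pi_{g,\tau}=t\mu(g)+\frac{(v-sw)t^2}{2}-\frac{J(g-sth)-J(g)}{2\tau}.\tag{A.7}$$

Write $J(g+\zeta h)=J(g)+a_1\zeta+a_2\zeta^2$. Because $J\ge0$, we have $a_2\ge0$. By (A.7), the variance of $u$ is $v-sw-s^2a_2/\tau$, which must be nonnegative for every $\tau$. Letting $\tau\to0$ gives $a_2=0$ and $w\le v$. Then $J\ge0$ forces $a_1=0$, and (A.7) becomes the second half of (A.1).

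*Step 4: The case $w=v$.* Let $U$ be a set of positive $\nu$-measure on which $Q_g<q$ and $|u-\mu(g)|>a>0$. Since $N_\tau(g)\le1$ for $\tau\le1$, (A.1) gives

$$\nu(U)e^{-q/(2\tau)}\le\Pi_{g,\tau}(U)\le2e^{-a^2/(2\tau v)}.$$

Letting $\tau\to0$ shows that $a^2\le vq$. Applying this to small neighborhoods, we find that each support point satisfies

$$|u-b-\ell(g)|\le v^{1/2}\|y+g(\theta)\|\qquad\text{for all }g\in\mathcal E.\tag{A.8}$$

Replacing $g$ by large multiples of itself gives $|\ell(g)|\le v^{1/2}\|g(\theta)\|$. So $\ell(g)$ is a linear function of $g(\theta)$ alone. Because $\operatorname{cov}G(\theta)=I_r$, this function is $h(\theta)'g(\theta)$, and $\|h(\theta)\|^2=v$. For the same reason, $g\mapsto g(\theta)$ maps $\mathcal E$ onto $\mathbb R^r$. Choosing $g(\theta)=-y$ in (A.8) gives $u-b=-h(\theta)'y$, and (A.2) follows. ∎

**Theorem A.2.** Assume (C1), (C2), $\epsilon_n\to0$, and $\liminf_n\Pr(A_n)>0$. Then every subsequence has a further subsequence along which (4) holds on $A_n$, and (5) holds for some $R<\infty$ and $\tau_n\to0$.

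*Proof.* A *path to $g$* is a sequence of outcomes $\omega_n$, possibly indexed by a subsequence, along which $G_n\to g$ and the $o_p(1)$ terms in (C1) and (C2) tend to 0. It is *passing* if $\omega_n\in A_n$.

We need a selection principle. Let $B_n$ be events whose probabilities stay away from 0. Then, along a subsequence, there is a closed set $B\subset\mathcal E$ with $\Pr(G\in B)>0$ such that every $g\in B$ has a path with $\omega_n\in B_n$. To prove this, remove events of vanishing probability so that the $o_p(1)$ terms tend to 0 uniformly on $B_n$. The measures $\Pr(B_n\cap\{G_n\in\cdot\})$ are tight. A subsequential limit is nonzero and is dominated by the law of $G$. Take $B$ to be its support. By the portmanteau theorem, every ball around a point of $B$ has positive measure for all large $n$, which gives the path.

Consequently, a quantity that tends to 0 along every passing path to a point of $\mathcal E$ is $o_p(1)$ on $A_n$. Otherwise we could apply the principle to the events on which the plots pass and the quantity exceeds a fixed positive number.

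Apply the principle to $A_n$, and fix a passing path $\omega_n^0$ to some $g_0\in B$. Put

$$b_n^0=\hat\psi(\omega_n^0),\qquad\sigma_n=\hat\sigma(\omega_n^0),\qquad u_n(\theta)=\{\psi(\theta)-b_n^0\}/\sigma_n.$$

These are nonrandom. Let $\tilde\pi_n(\omega)$ be the law of $(m_n(\theta),\theta,u_n(\theta))$ under $\pi_n(\omega)$.

Along any passing path, the chi-squared plot makes $Q_n$ tight under $\pi_n$, and (3) then makes $m_n$ tight. Along $\omega_n^0$, we also have $u_n\Rightarrow\mathrm N(0,1)$. So, along a further subsequence, $\tilde\pi_n(\omega_n^0)$ converges weakly to a probability measure $\Pi^0$. Define $\nu=e^{Q_{g_0}/2}\Pi^0$. Every support point of $\nu$ is a limit of points $(m_n(\theta_n),\theta_n,u_n(\theta_n))$. Hence $\operatorname{cov}G(\theta)=I_r$ on the support.

Let $\omega_n$ be any passing path to $g\in\mathcal E$. The density of $\pi_n(\omega_n)$ relative to $\pi_n(\omega_n^0)$ is

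$$k_n^{-1}\exp[-\{Q_n(\theta;\omega_n)-Q_n(\theta;\omega_n^0)\}/2]$$

for a constant $k_n$. On each $\Omega_n(R)$, the difference in braces is uniformly close to $Q_g-Q_{g_0}$. For bounded continuous $f$ that vanish for large $\|y\|$, it follows that

$$k_n\int f\,d\tilde\pi_n(\omega_n)\to\int fe^{-Q_g/2}d\nu.$$

Take $f$ to be cutoffs increasing to 1. Because $y$ is tight under $\tilde\pi_n(\omega_n)$, we obtain $k_n\to N(g)\in(0,\infty)$. Therefore,

$$\tilde\pi_n(\omega_n)\Rightarrow\Pi_g.\tag{A.9}$$

The chi-squared plot and the boundedness of $\hat J$ imply that $Q_g$ is a constant plus $\chi^2_d$ under $\Pi_g$. The law of $u$ under $\Pi_g$ has no atoms, because $\Pi_g$ is equivalent to $\Pi^0$. By the normal plot and the convergence of types theorem, this law is nondegenerate normal. Its mean and standard deviation are the limits of $(\hat\psi-b_n^0)/\sigma_n$ and $\hat\sigma/\sigma_n$ along the path.

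Theorem A.1 now applies, and $v=1$ by the choice of $\sigma_n$. Extend $\ell$ to all continuous functions by the Hahn–Banach theorem, and put $b_n=b_n^0+\sigma_nb$. The remainders in (4) tend to 0 along every passing path to a point of $\mathcal E$, which proves (4).

Finally, take $R^2>J(0)$. For fixed $\tau$, the same change of density shows that the law used to define $\theta_n^\circ$ converges, in the coordinates $(y,\theta,u)$, to $\Pi_{0,\tau}$ conditioned on $\|y\|\le R$. The boundary is null by (A.1). As $\tau\to0$, (A.1) shows that the conditioning event has probability tending to 1 and that $u\Rightarrow\mathrm N(b,1-w)$. A diagonal choice of $\tau_n$ gives (5). ∎

**Theorem A.3.** Under the assumptions of Theorem A.2 and (C3), along the subsequence in that theorem, $w=1$, $b_n=\psi(\theta_0)+o(\sigma_n)$, and (7) holds on $A_n$. For a class $\mathcal P$ as in Section 2, (8) holds. If also $d=r$ and $\hat J=0$, then (9) holds.

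*Proof.* Choose $R\ge1$ such that $\pi_n(\omega_n^0)$ gives $\Omega_n(R)$ probability at least $1/2$ for large $n$. The function $e^{-Q_n/2}$ is at most 1, and along $\omega_n^0$ it is bounded away from 0 on $\Omega_n(L+1)$. Hence, for fixed $\delta$, the sets in the numerator of (6) have $\pi_n(\omega_n^0)$-probabilities bounded away from 0.

Apply this with $\delta=1/8$ at two points of $\Omega_n(1)$ whose values of $\psi$ differ by at least $s_n/2$. We obtain two sets of nonvanishing probability on which the values of $u_n$ are at least $s_n/(4\sigma_n)$ apart. Tightness of $u_n$ implies that $s_n\le C\sigma_n$ for some $C>0$.

Next apply it at $\theta_0$. Tightness shows that $u_n(\theta_0)$ is bounded; let $u_0$ be a limit point. By the portmanteau theorem, each closed set $\{\|y\|\le\delta,\ |u-u_0|\le2C\delta\}$ has positive $\nu$-measure. Since $\Omega$ is compact, $\nu$ has a support point $(0,\theta,u_0)$. In particular, $J(0)=0$.

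The open set $\{\|y\|<1,\ |u-u_0|>C+1\}$ is $\nu$-null, because $|u_n-u_n(\theta_0)|\le C$ on $\Omega_n(1)$. Under $\Pi_{0,\tau}$ we have $\|y\|^2\sim\tau\chi^2_d$. So $|u-u_0|\le C+1$ with probability tending to 1 as $\tau\to0$. But the limiting law of $u$ is $\mathrm N(b,1-w)$, and therefore $w=1$.

Now (A.2), with $g=0$ at the support point $(0,\theta,u_0)$, gives $u_0=b$. This proves that $b_n=\psi(\theta_0)+o(\sigma_n)$. With $c=-h$, (7) follows from (A.2), (A.9), and the selection principle. Moreover, on $A_n$,

$$\{\hat\psi-\psi(\theta_0)\}/\hat\sigma=\ell(G_n)+o_p(1),\qquad\text{where }\ell(G_n)\Rightarrow\mathrm N(0,1)\text{ unconditionally}.\tag{A.10}$$

If (8) failed, there would be sample sizes tending to infinity, distributions in $\mathcal P$, and tolerances tending to 0 for which the probability in (8) exceeds $\alpha$ by a fixed amount. The probability of passing would then stay away from 0, and (A.10) would give a contradiction along a subsequence.

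For (9), it again suffices to consider subsequences. If $\Pr(A_n)\to0$, the conclusion follows from $Q_n(\theta_0)\Rightarrow\chi^2_r$. Otherwise we may assume that the foregoing construction applies, now with $J\equiv0$.

Consider any path, passing or not, to $g\in\mathcal E$ with $|\ell(g)|<z$. Choose $\eta>0$ with $|\ell(g)|+2\eta<z$, and put $g_\pm=g+\{\pm\eta-\ell(g)\}h$. Since $\ell(h)=w=1$, we have $\ell(g_\pm)=\pm\eta$. Because $J(g_\pm)=0$, there are support points with $Q_{g_\pm}^{1/2}<\eta/2$. At these points, (A.2) gives

$$|u-b\mp\eta|<\eta/2,\qquad Q_g^{1/2}<|\ell(g)|+2\eta<z\le(\chi^2_{r,1-\alpha})^{1/2}.$$

Support points are limits of points $(m_n(\theta_n),\theta_n,u_n(\theta_n))$, and $u_n(\theta_0)\to b$. Hence, eventually along the path, the set $\{Q_n\le\chi^2_{r,1-\alpha}\}$ contains points with values of $\psi$ on both sides of $\psi(\theta_0)$. The projection interval then covers.

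By the selection principle, for each $\delta>0$ the probability that $|\ell(G_n)|\le z-\delta$ and the projection interval misses tends to 0. By (A.10), the same holds for the Wald interval on $A_n$. The limiting coverage of $I_n^*$ is thus at least $2\Phi(z-\delta)-1$. Letting $\delta\to0$ proves (9). ∎

**Theorem A.4.** Under (C4), (10) holds for any data-dependent $\hat\pi_n$ and any $\epsilon_n\to0$.

*Proof.* We use standard facts about monotone relations on $\mathbb R^p$ (Rockafellar and Wets 1998, chap. 12). Every monotone relation has a maximal extension. A maximal one with dense domain is defined everywhere, is locally bounded, has a closed graph, and is single-valued outside a Lebesgue null set. A continuous monotone map on $\mathbb R^p$ is maximal.

We may work along a subsequence on which $\Pr(A_n^*)$ stays away from 0. Use the selection principle with $G_n\equiv S_n(\theta_0)$, $\mathcal E=\mathbb R^p$, and the remainder in (C4). Fix a passing path $\omega_n^0$, and put $u_n(\theta)=\{\theta-\hat\theta(\omega_n^0)\}/\hat\sigma_1(\omega_n^0)$.

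Along a subsequence, the law of $(M_n,u_n)$ under $\hat\pi_n(\omega_n^0)$ converges. Its first marginal is nonsingular normal, and each coordinate of its second marginal is nondegenerate normal. Its support $\mathcal G$ consists of limits of points $(M_n(\theta_n),u_n(\theta_n))$. So $\mathcal G$ is a monotone relation with dense domain. Let $T$ be a maximal extension.

We claim that if $M_n(\theta_n)\to x$, then $u_n(\theta_n)$ is bounded, and that it converges to $T(x)$ whenever $T$ is single-valued at $x$. Choose $p+1$ points of $\mathcal G$ whose first coordinates $x_j$ have $x$ in the interior of their convex hull. Monotonicity against sequences approximating these points gives $\{x_j-x+o(1)\}'u_n(\theta_n)\le C$ for all $j$. This proves boundedness.

Any limit $u$ satisfies $(\tilde x-x)'(\tilde u-u)\ge0$ for all $(\tilde x,\tilde u)\in\mathcal G$. Let $\tilde x$ approach $x$ from an arbitrary limiting direction within the dense domain. If $T$ is single-valued at $x$, then $\tilde u\to T(x)$. It follows that $u=T(x)$, as claimed.

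Along any passing path to $g\in\mathbb R^p$, the first check and (C4) give $HM_n\Rightarrow\xi-g$ under $\hat\pi_n$, where $\xi\sim\mathrm N(0,I_p)$. By the claim, $u_n\Rightarrow T\{H^{-1}(\xi-g)\}$. As in the proof of Theorem A.2, each coordinate of this limit is nondegenerate normal. Its mean and standard deviation are the limits of the rescaled $\hat\theta_l$ and $\hat\sigma_l$.

Apply Theorem A.1 with constant $G$, with $d=p$, and with $\nu$ the image of Lebesgue measure under $y\mapsto(y,T_l(H^{-1}y))$; the coordinate $\theta$ plays no role. Under $\Pi_{g,\tau}$, $y\sim\mathrm N(-g,\tau I_p)$. If $T$ is single-valued at $-H^{-1}g$, then $u$ degenerates as $\tau\to0$, and so $w=v$. By (A.2), $T_l$ is affine almost everywhere.

This holds for every $l$. The closed graph of $T$ therefore contains that of an affine monotone map, and by maximality the two coincide. In particular, $T$ is single-valued at 0, and the claim gives $u_n(\theta_0)\to T(0)$. Along every passing path to $g$, it follows that $(\hat\theta_l-\theta_{0l})/\hat\sigma_l\to c_l'g$ for a fixed unit vector $c_l$. By the selection principle, this ratio equals $c_l'S_n(\theta_0)+o_p(1)$ on $A_n^*$, which proves (10). ∎
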